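\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\creg}{\mathrm{creg}}
\newcommand{\probe}{\textsc{AggProbe}\xspace}
\newcommand{\search}{\textsc{Search}}

\title{Optimal Reductions of Cost-Sensitive to Binary Classification\\via Interactive No-Regret Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reductions for imitation learning and structured prediction end in cost-sensitive classification over $k$ actions, which is in turn reduced to binary classification. The known forms of this last step turn binary regret $r$ into cost-sensitive regret $O(\sqrt{kr})$ or $O(kr)$, so they promise nothing until $r$ is about $1/k$. We determine how much of this loss is necessary. By letting a no-regret learner place the binary problems in response to the classifier's own predictions, we obtain regret $O(\sqrt{k})\,r+\eta$ from $O(k\log(k/\eta))$ problems, for any $\eta>0$. With a budget of $m$ problems, $k^4\le m\le 2^k$, the optimal multiplier is $\Theta(\sqrt{k/\log m})$. A multiplier independent of $k$ is achievable in polynomial time if the problems are indexed implicitly. Both the additive term and the interaction are needed: without the first the optimal multiplier is $\Theta(k)$, and without the second it is $\Theta(k^2)$ for small $\eta$.
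\end{abstract}

\section{Introduction}

Cost-sensitive classification is a common target of learning reductions. SEARN \cite{searn} and \textsc{AggreVaTe} \cite{rb} both convert a sequential task into examples that list a cost for each of $k$ actions. These examples are often converted again, into binary ones. The guarantee for the whole task then depends on how the last conversion treats \emph{regret}, the excess loss over the Bayes-optimal predictor.

Two guarantees are known for costs in $[0,1]$; see the survey \cite{survey}. Sensitive error correcting output codes (SECOC) \cite{secoc} turn binary regret $r$ into cost-sensitive regret $O(\sqrt{kr})$. The filter tree \cite{ect} gives $O(kr)$. To see where the factor $k$ comes from, suppose all costs are noisy and one action is clearly cheaper on average than the rest. A knockout tournament spreads its training weight over $k-1$ matches. A classifier that errs only in the first match of the good action has regret $O(1/k)$, yet it misses that action entirely.

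For the zero-one multiclass loss, error-correcting tournaments \cite{ect} remove the dependence on $k$. When only one cost is revealed per example, a factor $k-1$ is unavoidable \cite{offset}. The case in between, general costs with full information, has remained open. We know of no earlier multiplier that is sublinear in $k$, and of no lower bound for general reductions that grows with $k$.

We settle this case with an interactive no-regret search, in the spirit of the method that Ross and Bagnell \cite{rb} developed for sequential decisions. They collect cost-weighted examples at the states reached by the learner's own predictions, aggregate all rounds, and use a no-regret guarantee to bound task regret linearly in the regret on the aggregate. They take the cost-sensitive learner as given. Our search runs inside that learner. By analogy, a state is now a threshold in the search for an unknown mean, an action is to move up or down, and a wrong move costs its distance from the mean.

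The resulting reduction, \probe (Aggregated Probes), has multiplier $O(\sqrt k)$ in nearly linear time. It also attains the optimal trade-off between the multiplier and the number of binary problems. A second use of the same search gives a constant multiplier in polynomial time. Both bounds carry an additive term that can be made arbitrarily small, and we show that every reduction with a sublinear multiplier must have one.

\section{Cost-Sensitive Classification with Aggregated Probes}

\subsection{Preliminaries}

Let $k\ge2$, and let $D$ be a distribution over contexts $x$ and cost vectors $c\in[0,1]^k$. Write $\mu(x)=\E[c\mid x]$. The regret of a possibly randomized policy $\pi$ is
\[
\creg=\E\big[\mu_{\pi(x)}(x)-\min_a\mu_a(x)\big].
\]

A \emph{reduction with $m$ problems} uses a binary classifier $f(x,j)\in\{\pm1\}$, $j=1,\dots,m$. Write $b=(f(x,j))_{j\le m}$ for its predictions at $x$. From an example $(x,c)$, the reduction creates the binary examples $((x,j),+1)$ and $((x,j),-1)$, with importance weights $w_j^+(c,b)\ge0$ and $w_j^-(c,b)\ge0$. If examples are created at random, these denote expected weights. A \emph{decoder} maps $b$ to a distribution over actions, and this defines $\pi$.

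As is standard for adaptive reductions \cite{survey}, the weights of problem $j$ may depend on $b$ only through $b_1,\dots,b_{j-1}$. The problems can therefore be trained in order. The reduction is \emph{non-interactive} if the weights do not depend on $b$ at all.

Put $\psi_j=w_j^+-w_j^-$ and $[s]_+=\max(s,0)$. The total weight and the weighted regret are
\[
W=\E\sum_j(w_j^++w_j^-),\qquad
\Lambda=\E_x\sum_j\big[-b_j\,\E[\psi_j\mid x]\big]_+ .
\]
Rejection sampling on the weights \cite{costing} gives an ordinary binary distribution, on which the zero-one regret of $f$ is $r=\Lambda/W$. We set $r=0$ if $W=0$. A reduction has \emph{ratio} $C$ and \emph{slack} $\eta$ if
\[
\creg\le Cr+\eta\qquad\text{for every $D$ and every $f$.}
\]

\subsection{Algorithm: \probe}

Consider first the estimation of one mean $\theta=\E[\phi\mid x]$, where $\phi\ge0$ is computed from the example. A \emph{probe at $t$} is a binary problem whose positive weight is proportional to $\phi$ and whose negative weight is proportional to $t$. Its optimal prediction is the sign of $\theta-t$, and the wrong prediction has weighted regret proportional to $|\theta-t|$.

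Everything depends on where the probes are placed. Evenly spaced probes, as in \cite{probing,secoc}, charge only about $\Delta^2$ for an error $\Delta$, which is the source of the square root. With $L$ steps of bisection, a single wrong answer carrying a $1/L$ share of the weight can ruin the estimate. We want a constant fraction of \emph{all} probes to pay for the final error.

Algorithm \ref{alg:search} achieves this with Weighted Majority \cite{wm}. Its experts are the grid points, and it probes at their weighted median. A cap on the threshold keeps the negative weights comparable to $\theta$.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Let $N=72L$, $\gamma=2^{-L}B$ and $Z=\{0,\gamma,2\gamma,\dots,B\}$.
\STATE Initialize $\omega(z)\leftarrow1$ for all $z\in Z$, and the cap $g\leftarrow\gamma$.
\FOR{$i=1$ \textbf{to} $N$}
\STATE Let $z_i$ be the least $z\in Z$ such that $[0,z]$ has at least half the total weight $\omega$.
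\STATE Ask at $t_i=\min(z_i,g)$ and receive an answer $b_i\in\{\pm1\}$.
\STATE If $b_i=+1$: halve $\omega(z)$ for all $z\le t_i$, and double $g$ if $t_i<z_i$.
\STATE If $b_i=-1$: halve $\omega(z)$ for all $z\ge t_i$, and set $g\leftarrow\max(g/2,\gamma)$.
\ENDFOR
\STATE \textbf{Return} the largest $\hat\theta\in Z$ such that at least $N/12$ rounds have $b_i=+1$ and $t_i\ge\hat\theta$ (return $0$ if there is none).
\end{algorithmic}
\caption{\search$(B,L)$, for $B>0$ and an integer $L\ge1$\label{alg:search}}
\end{algorithm}

To \emph{probe $\phi$ with} \search$(B,L)$, we create in round $i$ a new problem with $w^+=\phi/N$ and $w^-=t_i/N$. The answer $b_i$ is the classifier's prediction on that problem. The thresholds thus depend on $x$ and $f$, but not on $c$.

To pass from one mean to a cost vector we use a \emph{codebook} of size $M$ and radius $R\ge1$. It consists of vectors $u_1,\dots,u_M\in[-1,1]^k$ and a map from cost vectors to probability vectors $\phi(c)\in\mathbb R^M$ such that
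\[
2c-\mathbf 1=R\sum_{j=1}^M\phi_j(c)\,u_j .
\]
Representations of this kind are used for unbiased gradient quantization \cite{vqsgd}.

Given $\eta\in(0,1]$, \probe sets $L=\lceil\log_2(MR/\eta)\rceil$ and probes each $\phi_j(c)$ with \search$(1,L)$, obtaining $\hat\theta_j$. Its decoder outputs an action $a$ minimizing $\sum_j\hat\theta_ju_j(a)$. There are $72ML$ problems, trained in $72L$ rounds.

\subsection{Choosing the Codebook}

\paragraph{Hadamard codebook.} Let $n$ be the least power of two with $n\ge k$, and let $h_1,\dots,h_n$ be the rows of the Sylvester--Hadamard matrix. Pad $\sigma=2c-\mathbf 1$ with zeros and expand it as $\sum_j\alpha_jh_j$. Then
\[
\|\alpha\|_1\le\sqrt n\,\|\alpha\|_2=\|\sigma\|_2\le\sqrt k .
\]
Give probability $|\alpha_j|/\sqrt k$ to $\mathrm{sign}(\alpha_j)h_j$, and split the remaining probability equally between $h_1$ and $-h_1$. Restricting to the first $k$ coordinates gives a codebook with $M<4k$ and $R=\sqrt k$. The transform takes $O(k\log k)$ operations.

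\paragraph{Larger codebooks.} For every integer $1\le d\le k$ there is a codebook with $M\le4k^22^d$ and $R=\sqrt{3\lceil k/d\rceil}$. It is constructed in Lemma \ref{lem:code}.

\subsection{Analysis}

The no-regret property implies that, whatever the classifier answers, a constant fraction of the answers bound each grid point from one side or the other. The estimate is then held in place from both sides, and any error in it is paid for by many probes. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
With a codebook of radius $R$, \probe satisfies
\[
\creg\le72R\,r+\eta .
\]
With the Hadamard codebook it has ratio $72\sqrt k$, uses $O(k\log(k/\eta))$ problems, and takes $O(k\log^2(k/\eta))$ arithmetic operations per example.
\end{theorem}

The filter tree is exactly consistent and predicts in logarithmic time. Both properties can be kept.

\begin{theorem}\label{thm:both}
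For $k\ge3$ there is a reduction with the same orders of size and training time that reads $\lceil\log_2k\rceil$ predictions at test time and satisfies
\[
\creg\le\min\{108\sqrt k\,r+\eta,\ 9k\,r\}.
\]
\end{theorem}

The next result shows that no reduction makes better use of its problems. It allows arbitrary nonlinear weights and any amount of computation.

\begin{theorem}\label{thm:tradeoff}
Every reduction with at most $m$ problems and slack $\eta\le1/32$ has ratio
\[
C\ge\frac1{400}\sqrt{\frac{k}{\ln(2m)}} .
\]
For large $k$, $k^4\le m\le2^k$ and $2^{-k}\le\eta\le1/32$, the optimal ratio is $\Theta(\sqrt{k/\log m})$, and \probe attains it.
\end{theorem}

Finally, neither the slack nor the interaction can be removed.

\begin{theorem}\label{thm:need}
The following hold for any finite number of problems.
\begin{enumerate}
\item[(i)] Every reduction with slack $0$ has ratio at least $(k-1)/2$.
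\item[(ii)] Every non-interactive reduction with slack at most $1/(32k^3)$ has ratio at least $k^2/128$.
\end{enumerate}
Both bounds are tight up to constant factors.
\end{theorem}

\subsection{Discussion}

\paragraph{Comparison to \textsc{AggreVaTe}:} In \cite{rb} the online learner chooses predictors, and the dynamics supply the states. Here the online learner chooses the states, and the predictor is arbitrary. The two reductions compose. Suppose cost-to-go estimates in $[0,Q_{\max}]$ are available for all $k$ actions. By the performance difference lemma in \cite{rb}, a policy's $T$-step cost exceeds the expert's by at most $TQ_{\max}\creg$, where $\creg$ is measured with rescaled costs on the states the policy visits. Theorem \ref{thm:main} bounds this by $TQ_{\max}(72\sqrt k\,r+\eta)$.

\paragraph{Comparison to SECOC and to search with lies:} Comparing Hadamard combinations of costs with thresholds is the idea of SECOC \cite{secoc}, whose thresholds are fixed in advance. Querying a weighted median goes back to Horstein \cite{horstein}, and weight arguments against adversarial answers appear in Rivest et al.\ \cite{rivest}. Those analyses limit the rate or the number of wrong answers. In our setting every answer may be wrong, because errors near the mean are almost free.

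\section{A Constant Ratio via No-Regret Compression}\label{sec:const}

By Theorem \ref{thm:tradeoff}, a constant ratio needs $2^{\Omega(k)}$ problems. It does not follow that it needs exponential time, since each example may touch only a few of them. We say that a reduction \emph{runs in polynomial time} if, given access to $f$, the decoder runs in polynomial time, and examples with the prescribed expected weights can be generated in polynomial time with polynomially bounded weights.

The vertices of the cube form a codebook of radius $1$, but the decoder cannot enumerate them. We therefore teach the classifier a short name for each likely vertex, and let the decoder sample names. The names come from random binning \cite{sw}, the vertices are spelled out by an error-correcting output code \cite{ecoc}, and the length of each name is chosen by \search.

We use the following fact \cite{spielman}. There are an absolute constant $\kappa\in(0,1)$ and polynomial-time maps $\mathrm{Enc}:\{\pm1\}^k\to\{\pm1\}^n$ and $\mathrm{Dec}:\{\pm1\}^n\to\{\pm1\}^k$, with $n=O(k)$, such that $\mathrm{Dec}$ returns $y$ on every word within distance $\kappa n$ of $\mathrm{Enc}(y)$.

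Let $\xi=\eta/5$. Let $B_1=2^{L_1}$ be the least power of two that is at least $k+2\log_2(1/\xi)+1$, and let $N_1=72L_1$. A \emph{name} is a triple $\nu=(i,\ell,h)$ with $1\le i\le N_1$, \emph{length} $0\le\ell\le B_1$, and $h\in\{0,1\}^\ell$. Put
\[
B_\nu=2^{1-\ell}/\xi,\qquad S=\sum_\nu B_\nu=2N_1(B_1+1)/\xi,\qquad L_2=\lceil\log_2(S/\xi)\rceil .
\]
A \emph{seed} is a matrix $G\in\mathbb F_2^{B_1\times k}$. We write $h_\ell(y)$ for the first $\ell$ bits of $Gy$, reading $y$ as a binary vector. Each seed has its own copy of all the problems below. Each name $\nu$ has $n$ \emph{spelling problems}, and $u_\nu$ denotes the result of applying $\mathrm{Dec}$ to the classifier's predictions on them.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE \textbf{Training on $(x,c)$:} draw a uniform seed $G$, and draw $y\in\{\pm1\}^k$ with independent coordinates and mean $2c-\mathbf 1$.
\FOR{each round $i$ of \search$(B_1,L_1)$, whose thresholds are integers}
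\STATE Visit the name $\nu=(i,t_i,h_{t_i}(y))$.
\STATE Give its spelling problems the labels $\mathrm{Enc}(y)$, each with weight $1/(nN_1)$.
\STATE Answer $-1$ if $u_\nu=y$, and $+1$ otherwise.
\ENDFOR
\STATE Let $\mathrm{name}(y)$ be the shortest visited $\nu$ with $u_\nu=y$, if any (the earliest in a tie).
\STATE For each $\nu$, probe $\phi_\nu=\mathbf 1[\mathrm{name}(y)=\nu]$ with \search$(B_\nu,L_2)$, obtaining $\hat\theta_\nu$.
\STATE \textbf{Decoding at $x$:} draw a uniform seed, estimate $\sum_\nu\hat\theta_\nu u_\nu$ by sampling names, and return the index of its smallest coordinate.
\end{algorithmic}
\caption{\probe with a learned codebook\label{alg:names}}
\end{algorithm}

The spelling problems of round $i$ depend only on predictions from earlier rounds, and the probes come after all of them. Algorithm \ref{alg:names} is therefore a reduction in our sense. Its loop over all names is carried out by sampling, as described in the Appendix.

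\subsection{Analysis}

A vertex of probability $p$ is likely to dominate its bin once the hash is a little longer than $\log_2(1/p)$ bits. Either it receives a name that short, or a constant fraction of its rounds are spent in bins that it dominates and that the classifier misspells. The second case is charged to the binary regret.

\begin{theorem}\label{thm:const}
For every $\eta\in(0,1]$, Algorithm \ref{alg:names} runs in time polynomial in $k$ and $1/\eta$, and satisfies
\[
\creg\le\frac{84}{\kappa}\,r+\eta .
\]
\end{theorem}

Up to the slack, which Theorem \ref{thm:need} shows to be necessary, general costs thus admit a constant ratio, as the zero-one loss does \cite{ect}.

\section{Discussion and Future Work}

\paragraph{Contribution.} The factor $k$ of the filter tree is optimal if the bound must be exactly linear all the way to $r=0$. Allowing any positive slack brings it down to $O(\sqrt k)$ with a nearly linear number of problems, and to a constant with exponentially many. The improvement comes from training at states chosen by a no-regret learner in response to the classifier.

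\paragraph{Limitations.} Like all regret reductions, these results are relative. They do not say that the binary problems are easy for a given hypothesis class. This matters most in Section \ref{sec:const}, where the classifier must in effect learn the joint law of the rounded costs. Our constants are large and have not been optimized. For budgets between $k\log(k/\eta)$ and $k^4$, our bounds differ by a factor $O(\sqrt{\log k})$.

\paragraph{Future Work.} We do not know how many rounds of interaction a sublinear ratio requires, or whether the running time in Theorem \ref{thm:const} can be made polylogarithmic in $1/\eta$.

\newpage
\section*{Appendix: Proofs and Detailed Bounds}

We first collect the lemmas. We then prove the upper bounds, followed by the lower bounds.

\section*{Lemmas}

For a run of \search$(B,L)$ and $z\in Z$, let
\[
n_+(z)=\#\{i:b_i=+1,\ t_i\ge z\},\qquad n_-(z)=\#\{i:b_i=-1,\ t_i\le z\}.
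\]
The first lemma is the Weighted Majority bound, adjusted for the cap.

\begin{lemma}\label{lem:wm}
For any answers and every $z\in Z$, we have $n_+(z)+n_-(z)\ge N/6$.
\end{lemma}
\begin{proof}
The cap is always $\gamma$ times a power of two, and it is doubled only when $g<z_i\le B$. It therefore stays in $[\gamma,B]$, and the number of doublings is at most $L$ plus the number of negative answers. Let $P$ be the number of rounds without a doubling. These include all the negative rounds, so $N-P\le L+P$, that is, $P\ge(N-L)/2$.

In such a round, either $b_i=+1$ and the weights on $[0,z_i]$ are halved, or $b_i=-1$ and the weights on a superset of $[z_i,B]$ are halved. Each of these intervals has at least half the total weight, so the total is multiplied by at most $3/4$. No round increases it. Since $|Z|\le2^{2L}$, at the end
\[
2^{-n_+(z)-n_-(z)}=\omega(z)\le2^{2L}(3/4)^P .
\]
As $\log_2(4/3)>0.4$, this gives $n_+(z)+n_-(z)\ge0.2\cdot71L-2L\ge12L=N/6$.
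\end{proof}

\begin{lemma}\label{lem:est}
For any answers and any $\theta\ge0$, put $\rho=\frac1N\sum_i[b_i(t_i-\theta)]_+$. Then
\[
|\hat\theta-\theta|\le12\rho+\gamma+[\theta-B]_+,\qquad
\theta+\frac1N\sum_it_i\le4\theta+3\rho+\gamma .
\]
\end{lemma}

When $\phi$ is probed and $\theta=\E[\phi\mid x]$, the quantity $\rho$ is the weighted regret of its $N$ probes at $x$. The left side of the second inequality is their total expected weight.

\begin{proof}
Suppose first that $\theta\le B$. If $\theta<\hat\theta$, then $\hat\theta>0$, so $n_+(\hat\theta)\ge N/12$. Each of these rounds contributes at least $\hat\theta-\theta$ to $N\rho$.

If $\theta>\hat\theta+\gamma$, then $z=\hat\theta+\gamma$ lies in $Z$ and has $n_+(z)<N/12$. Lemma \ref{lem:wm} gives $n_-(z)\ge N/12$. Each of these rounds contributes at least $\theta-z$ to $N\rho$. This proves the first inequality for $\theta\le B$. If $\theta>B$, apply it with $B$ in place of $\theta$, which does not increase $\rho$.

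For the second inequality, let $g_i$ be the cap at the start of round $i$. In a negative round, $t_i\le g_i\le2(g_i-g_{i+1})+\gamma$. The cap starts at its least value, so its total decrease is at most its total increase. Each increase happens in a positive round and equals that round's $t_i$. Hence
\[
\sum_it_i\le3\sum_{i:\,b_i=+1}t_i+N\gamma .
\]
In a positive round, $t_i\le\theta+[b_i(t_i-\theta)]_+$. Summing gives the claim.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $A>0$. If $W\le A+3\Lambda$ and $r\le1/(3A+3)$, then $\Lambda\le(A+1)r$.
\end{lemma}
\begin{proof}
We have $\Lambda=rW\le Ar+\Lambda/(A+1)$. Rearranging gives the result.
\end{proof}

A \emph{match} between actions $a$ and $a'$ is a problem with $w^\pm=[\pm(c_{a'}-c_a)]_+$, in which the prediction $+1$ declares $a$ the winner. Its total weight is at most $1$. Its weighted regret at $x$ is $[\mu_{\rm winner}-\mu_{\rm loser}]_+$. The next lemma is the filter tree argument of \cite{ect}.

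\begin{lemma}\label{lem:ko}
At any context, the regret of the winner of a knockout tournament is at most the sum of the weighted regrets of its matches.
\end{lemma}
\begin{proof}
Start from a best action and move repeatedly to the action that eliminated the current one. This passes through distinct matches and ends at the winner. The differences of means telescope.
\end{proof}

\begin{lemma}\label{lem:code}
For $1\le d\le k$ there is a codebook with $M\le4k^22^d$ and $R=\sqrt{3\lceil k/d\rceil}$.
\end{lemma}
\begin{proof}
Let $n=\lceil k/d\rceil$. There is a multiset $\Omega\subseteq\{\pm1\}^n$ of size at most $4n^2$ whose uniformly random element $u$ has unbiased, four-wise independent coordinates \cite{abi}. For $v\in\mathbb R^n$, the variable $X=\langle u,v\rangle$ has $\E X^2=\|v\|_2^2$ and $\E X^4\le3\|v\|_2^4$. H\"older's inequality gives $\E|X|\ge\|v\|_2/\sqrt3\ge\|v\|_1/R$.

Take as codewords all vectors $(s_1u,\dots,s_du)$ with $u\in\Omega$ and $s\in\{\pm1\}^d$. For $v=(v^1,\dots,v^d)\in\mathbb R^{nd}$,
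\[
\max_{u,s}\sum_ls_l\langle u,v^l\rangle\ge\E_u\sum_l|\langle u,v^l\rangle|\ge\|v\|_1/R .
\]
Comparing support functions, $R$ times the convex hull of the codewords contains $[-1,1]^{nd}$. Keep the first $k$ coordinates, and let $\phi(c)$ be the representing probability vector of least Euclidean norm.
\end{proof}

\section*{\probe Reduction Analysis}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $x$ and let $\theta_j=\E[\phi_j(c)\mid x]$. Then $\sum_j\theta_j=1$ and $2\mu-\mathbf 1=R\sum_j\theta_ju_j$. The decoder minimizes an estimate of $\mu$ whose error in each coordinate is at most $\frac R2\|\hat\theta-\theta\|_1$. Its regret at $x$ is therefore at most $R\|\hat\theta-\theta\|_1$.

Sum Lemma \ref{lem:est} over $j$, average over $x$, and use $RM\gamma\le\eta\le1$. This gives
\begin{equation}\label{eq:main}
\creg\le12R\Lambda+\eta,\qquad W\le5+3\Lambda .
\end{equation}
If $r\le1/18$, Lemma \ref{lem:norm} gives $\Lambda\le6r$. Otherwise $72Rr>1\ge\creg$.

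The function $\omega$ is constant on each of at most $N+1$ intervals, so one search takes $O(N^2)$ operations. For the Hadamard codebook, $M<4k$ and $N=O(\log(k/\eta))$, and encoding and decoding each take one fast transform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:both}]
Let $q=\lceil\log_2k\rceil$. Use four groups of problems, with weighted regrets $\Lambda_1,\dots,\Lambda_4$:
\begin{enumerate}
\item Hadamard \probe, with output $a_1$.
\item A knockout tournament on all actions, with weights divided by $k$ and winner $a_2$.
\item A match between $a_1$ and $a_2$, with winner $a_3$.
\item One problem of weight $1/q$ for each of the $q$ bits of $a_3$, labelled by that bit.
\end{enumerate}
The decoder reads only the last group and outputs the action spelled there, or any action if the bits spell none.

Given $x$, the labels in the last group are deterministic. The output therefore differs from $a_3$ with probability at most $q\Lambda_4$. By \eqref{eq:main} and Lemma \ref{lem:ko},
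\begin{align*}
\creg&\le\min\{12\sqrt k\,\Lambda_1+\eta,\ k\Lambda_2\}+\Lambda_3+q\Lambda_4\\
&\le\min\{12\sqrt k\,\Lambda+\eta,\ k\Lambda\}.
\end{align*}
Each added group has weight at most $1$, so $W\le8+3\Lambda$. If $r\le1/27$, Lemma \ref{lem:norm} gives $\Lambda\le9r$. Otherwise both claimed bounds exceed $1$.
\end{proof}

\section*{Learned Codebook Reduction Analysis}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Fix $x$, and let $p$ be the law of $y$ given $x$. Its mean is $\bar y=2\mu-\mathbf 1$. For a fixed seed, let $\lambda_1$ and $\lambda_2$ be the weighted regrets at $x$ of the spelling problems and of the probes. Then $\Lambda=\E_{x,G}[\lambda_1+\lambda_2]$.

\emph{Most vertices get short names.} For $y$ in the support of $p$, put
\[
\ell^*(y)=\big\lceil\log_2\big(1/(\xi p(y))\big)\big\rceil .
\]
We use three terms.
\begin{itemize}
\item $y$ is \emph{good} if it has a name of length at most $\ell^*(y)$.
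\item $y$ is \emph{rare} if $p(y)<\xi2^{-k}$. If $y$ is not rare, then $\ell^*(y)\le B_1$.
\item $y$ is \emph{isolated} if it is not rare, and the other vertices that share its first $\ell^*(y)$ hash bits have total probability at most $p(y)/2$.
\end{itemize}
Rare vertices have total probability at most $\xi$. Two distinct vertices share $\ell$ hash bits with probability $2^{-\ell}$, and $2^{-\ell^*(y)}\le\xi p(y)$. By Markov's inequality, a vertex that is not rare is isolated with probability at least $1-2\xi$ over $G$.

Let $y$ be isolated but not good. Its search has $n_-(\ell^*(y))=0$. By Lemma \ref{lem:wm}, it visits at least $N_1/6$ names $\nu$ that have length at least $\ell^*(y)$ and satisfy $u_\nu\ne y$. These names are distinct, since they record their rounds.

At each such name, more than $\kappa n$ predictions differ from $\mathrm{Enc}(y)$. The other vertices that visit it have total probability at most $p(y)/2$. Each of these predictions therefore has weighted regret at least $p(y)/(2nN_1)$. In all, we charge $y$ at least $\kappa p(y)/12$.

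No name is charged to two vertices, since each would have at most half the probability of the other. The isolated vertices that are not good thus have total probability at most $12\lambda_1/\kappa$, and
\begin{equation}\label{eq:good}
\E_G\,p(\text{not good})\le\frac{12}{\kappa}\,\E_G\lambda_1+3\xi .
\end{equation}

\emph{The probes recover the mean.} Let $\theta_\nu=\E[\phi_\nu\mid x,G]$. If $\mathrm{name}(y)=\nu$, then $y=u_\nu$, so $\theta_\nu=p(y)$. Unused names have $\theta_\nu=0$. If $y$ is good, then $B_\nu\ge2^{1-\ell^*(y)}/\xi\ge p(y)$ for its name $\nu$. The grid steps of all the probe searches sum to $2^{-L_2}S\le\xi$. Lemma \ref{lem:est} now gives
\begin{align}
\Big\|\sum_\nu\hat\theta_\nu u_\nu-\bar y\Big\|_\infty
&\le\sum_\nu|\hat\theta_\nu-\theta_\nu|+p(\text{unnamed})\notag\\
&\le12\lambda_2+\xi+\sum_\nu[\theta_\nu-B_\nu]_++p(\text{unnamed})\notag\\
&\le12\lambda_2+\xi+p(\text{not good}).\label{eq:mean}
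\end{align}

\emph{Implementation.} Choosing $i$, then $\ell$, then $h$ uniformly draws the name $\nu$ with probability $B_\nu/S$. For any given name, $u_\nu$, its probe thresholds and $\hat\theta_\nu$ are computable from polynomially many predictions.

In training, only the probes of $\mathrm{name}(y)$ receive positive weight. For the negative weights, draw one name as above, run its search, and multiply its negative weights by $S/B_\nu$. The expected weights are correct, and each weight is at most $S$.

In decoding, average independent draws of $(S/B_\nu)\hat\theta_\nu u_\nu\in[-S,S]^k$. By Hoeffding's maximal inequality, $\lceil2S^2\ln(2k)/\xi^2\rceil$ draws estimate $\sum_\nu\hat\theta_\nu u_\nu$ with expected sup-norm error at most $\xi$. Since $S$ is polynomial in $k$ and $1/\eta$, so are both running times.

\emph{Conclusion.} As $\bar y=2\mu-\mathbf 1$, the decoder's regret at $x$ is at most the sup-norm error of its estimate of $\bar y$. Combining \eqref{eq:good}, \eqref{eq:mean} and the sampling error,
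\[
\creg\le\frac{12}{\kappa}\Lambda+5\xi=\frac{12}{\kappa}\Lambda+\eta .
\]
The spelling problems have total weight $1$. By Lemma \ref{lem:est}, the probes have total weight at most $4+3\lambda_2+\xi$. Hence $W\le6+3\Lambda$. If $r\le1/21$, Lemma \ref{lem:norm} gives $\Lambda\le7r$. Otherwise the claimed bound exceeds $1$.
\end{proof}

\section*{Lower Bound Analysis}

All the lower bounds use a single context and costs in $\{0,1\}^k$. We write $\sigma=2c-\mathbf 1$, and $U$ for the uniform distribution of $\sigma$ on $\{\pm1\}^k$. Each proof takes a classifier that is perfect for one distribution and evaluates it on a nearby one.

\begin{lemma}\label{lem:perturb}
For every distribution $P$ there is a prediction vector $b(P)$ with zero regret under $P$. If $b(P)$ is used under $P'$, problem $j$ contributes at most $|\E_{P'}\psi_j-\E_P\psi_j|$ to $\Lambda$. It contributes nothing if the two means have the same sign.
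\end{lemma}
\begin{proof}
For $j=1,2,\dots$ in order, set $b_j=+1$ if $\E_P\psi_j\ge0$, and $b_j=-1$ otherwise. Then $b_j\E_P\psi_j\ge0$. The functions $\psi_j$ are determined by $b$, so they are the same under $P'$. The contribution under $P'$ is $[-b_j\E_{P'}\psi_j]_+$, which gives both claims.
\end{proof}

The first proof hides one biased coordinate among $k$, as in lower bounds for estimation under communication constraints \cite{shamir}. A truncation prevents the reduction from exploiting large weights on rare examples.

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
Use $b=b(U)$. Let $w(\sigma)=\sum_j(w_j^++w_j^-)$ and $W_0=\E_Uw$. Let $\chi(\sigma)$ be the indicator that $w(\sigma)$ and $w(-\sigma)$ are both at most $16W_0$. The function $\chi$ is even, and $\E_U\chi\ge7/8$ by Markov's inequality. So for each action $a$,
\[
P_a=(1-\tfrac12\chi\sigma_a)\,U
\]
is a distribution. It has $\E_{P_a}\sigma_a\le-7/16$, while for $a'\ne a$,
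\[
\E_{P_a}\sigma_{a'}=\tfrac12\E_U[(1-\chi)\sigma_a\sigma_{a'}]\ge-1/16 .
\]
Every action other than $a$ thus has regret at least $3/16$ under $P_a$. The decoder's output does not depend on $a$, so the average of $\creg$ over $a$ is at least $\frac3{16}(1-\frac1k)\ge\frac3{32}$.

Let $\Lambda_a$ be the weighted regret under $P_a$, and let $s_{j,a}\in\{\pm1\}$ be the sign of $\E_U[\chi\psi_j\sigma_a]$. By Lemma \ref{lem:perturb} and $\chi\sum_j|\psi_j|\le16W_0$,
\begin{align*}
\sum_a\Lambda_a&\le\tfrac12\E_U\Big[\chi\sum_j\psi_j\langle s_j,\sigma\rangle\Big]\\
&\le8W_0\,\E_U\max_j|\langle s_j,\sigma\rangle|\le8W_0\sqrt{2k\ln(2m)} .
\end{align*}
The last step is Hoeffding's maximal inequality. The total weight under $P_a$ is at least $W_0/2$. The average of $r$ over $a$ is therefore at most $16\sqrt{2\ln(2m)/k}$; this also holds if $W_0=0$. Averaging the guarantee over $a$ gives
\[
\tfrac3{32}\le16C\sqrt{2\ln(2m)/k}+\tfrac1{32},
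\]
and the lower bound follows because $256\sqrt2<400$.

For the upper bound, apply Theorem \ref{thm:main} to the codebook of Lemma \ref{lem:code} with $d=\lfloor\frac18\log_2m\rfloor$. In the stated range $L=O(k)$. The number of problems is $O(k^3m^{1/8})=O(m^{7/8})$, which is at most $m$ for large $k$. The ratio is $72\sqrt{3\lceil k/d\rceil}=O(\sqrt{k/\log m})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:need}(i)]
Let $\mathcal F$ be the finite set of all functions $\psi_j(\cdot,b)$ on the cube, over all $j$ and $b$. Call a function a \emph{contrast} if it equals $\langle\alpha,\sigma\rangle$ with $\sum_a\alpha_a=0$. The \emph{top} of a nonzero contrast is the largest $a$ with $\alpha_a\ne0$. It is at least $2$.

\emph{Making the other problems insensitive.} Let $V$ be the space of signed measures on the cube that give all coordinates $\sigma_a$ the same integral. Its annihilator is exactly the set of contrasts. The affine subspace $V_1\subset V$ of measures of total mass one contains $U$ and spans $V$. The mean of a non-contrast is thus an affine function on $V_1$ that is not identically zero.

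Fix $\xi\in(0,1)$. Finitely many proper affine subspaces cannot cover a neighbourhood of $U$ in $V_1$. So there is $P_0\in V_1$, with $P_0>(1-\xi)U$ pointwise, under which every non-contrast in $\mathcal F$ has nonzero mean.

For $v\in\mathbb R^k$ let $P_v=P_0+\langle v,\sigma\rangle U$. For all sufficiently small $v$, this is a distribution with $P_v\ge(1-\xi)U$, and the means of the non-contrasts keep their signs. Under $P_v$, action $a$ has mean cost $v_a/2$ plus a common constant, and a contrast has mean $\langle\alpha,v\rangle$.

\emph{Separating the scales.} With $e_a$ the $a$th basis vector, take
\[
v=\delta\,(K^2,K^4,\dots,K^{2k}),\qquad v^a=v-\delta K^{2a+1}e_a\quad(2\le a\le k).
\]
For large $K$, each contrast in $\mathcal F$ with top $\ell$ has a mean with the sign of $\alpha_\ell$, both at $v$ and at every $v^a$ with $a\ne\ell$. Fix such a $K$, and then take $\delta>0$ small enough that the previous paragraph applies to all these vectors.

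Use $b=b(P_v)$. Action $1$ is uniquely optimal under $P_v$ and the slack is zero, so the decoder outputs action $1$. Let $\beta_a$ be the sum of $|\alpha_a|$ over those problems whose $\psi_j(\cdot,b)$ is a contrast with top $a$.

Under $P_{v^a}$, only these problems can contribute regret. By Lemma \ref{lem:perturb} and the inequality $\E_U|\psi_j|\ge|\E_U[\psi_j\sigma_\ell]|$,
\[
\Lambda\le\beta_a\delta K^{2a+1},\qquad
W\ge(1-\xi)\sum_{\ell=2}^k\beta_\ell,\qquad
\creg\ge\tfrac12\delta(K^{2a+1}-K^{2a}).
\]
Choose $a$ minimizing $\beta_a$. Then $r\le\delta K^{2a+1}/((1-\xi)(k-1))$, which also holds if $\beta_a=0$. Hence
\[
C\ge\tfrac12(k-1)(1-\xi)(1-1/K).
\]
Let $K\to\infty$ and $\xi\to0$.

For tightness, a knockout tournament has $\creg\le\Lambda\le(k-1)r$ by Lemma \ref{lem:ko}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:need}(ii)]
The functions $\psi_j$ are now fixed. Let $P_v=(1+\langle v,\sigma\rangle)U$, $\alpha_{j,l}=\E_U[\psi_j\sigma_l]$ and $A_j=\max_l|\alpha_{j,l}|$. Then
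\[
\E_{P_v}\psi_j=\E_U\psi_j+\langle\alpha_j,v\rangle .
\]
If $\|v\|_1\le1/2$, then $P_v$ is a distribution, and under it $W\ge\frac12\sum_jA_j$.

Put $\lambda=1/(4k)$ and $\epsilon=1/(4k^3)$. Draw an ordered pair $(a,a')$ of distinct actions uniformly. Draw a common value $v_a=v_{a'}$ uniformly from $[-\lambda,0]$, and draw the other coordinates independently and uniformly from $[0,\lambda]$. Use $b(P_v)$ under $P_{v-\epsilon e_a}$, noting that $\|v-\epsilon e_a\|_1\le1/2$.

Every action other than $a$ has regret at least $\epsilon/2$. Given $v$, the two orders of the pair are equally likely, so $\E\,\creg\ge\epsilon/4$.

By Lemma \ref{lem:perturb}, problem $j$ contributes at most $\epsilon A_j$, and it contributes only if $|\E_{P_v}\psi_j|\le\epsilon A_j$. Assume $A_j>0$. Given the pair, this mean is an affine function of independent uniform variables. Its coefficients are $\alpha_{j,a}+\alpha_{j,a'}$ and the $\alpha_{j,l}$ with $l\ne a,a'$. There are two cases.
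\begin{itemize}
\item Some coefficient has magnitude at least $A_j/2$. Then the event has probability at most $4\epsilon/\lambda=4/k^2$.
\item No coefficient does. Then the maximum $A_j$ is attained in the pair, and the other member of the pair has magnitude above $A_j/2$. So $\{a,a'\}=\{l:|\alpha_{j,l}|\ge A_j/2\}$, which has probability at most $1/\binom k2\le4/k^2$.
\end{itemize}
It follows that $\E\Lambda\le(8\epsilon/k^2)\sum_jA_j$, and so $\E r\le16\epsilon/k^2$. The slack is at most $\epsilon/8$, so $\epsilon/4\le16C\epsilon/k^2+\epsilon/8$. This gives $C\ge k^2/128$.

For tightness, train all $\binom k2$ matches in advance and decode by a knockout tournament. Lemma \ref{lem:ko} gives $\creg\le\Lambda\le\binom k2r$.
\end{proof}

\end{document}
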